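# The Price of Holes in a Sparse Ruler

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate a $d\times d$ Toeplitz covariance matrix of rank $k$, to relative spectral error $\varepsilon$, from a sensor array that is fixed in advance. The array has $m$ sensors, and at most $s\le m$ of them are read in each sample.

We show that there are three regimes. With fewer than about $\sqrt k$ sensors, estimation is impossible. With more than about $\sqrt d$ sensors, enough to form a sparse ruler, the sample complexity is $\varepsilon^{-2}(1+k/s)^2$ up to logarithmic factors. In between, where the array must miss some distances, it is
$$\varepsilon^{-2}(1+k/s)^2(1+k/m)^2$$
up to subpolynomial factors. Thus an array that is read in full pays the *fourth* power of the number of sources per sensor. Removing a constant fraction of the sensors from an optimal ruler can square the number of samples required, however the remaining sensors are rearranged.

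The lower bound holds for every array and for adaptive algorithms, and it extends to arbitrary linear sketches. The upper bounds use explicit arrays and efficient estimators, and they assume no separation between frequencies.

## 1 Introduction

A stationary signal observed on a grid of $d$ points has a Toeplitz covariance matrix $T$. When the signal comes from a few narrowband sources, as in direction finding and spectrum sensing, $T$ also has low rank. Both properties allow $T$ to be estimated from a small part of the grid [Mof68, RATL16]. Three resources are involved.

1. **Array size $m$.** The number of grid positions at which a sensor is installed.
2. **Entry sample complexity $s$ (ESC).** The number of installed sensors read in each sample.
3. **Vector sample complexity $n$ (VSC).** The number of samples.

An ordinary array has $s=m$. A switched array, with fewer receivers than antennas, has $s<m$.

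Eldar, Li, Musco and Musco [ELMM20] gave non-asymptotic bounds on the tradeoff between $s$ and $n$. Their basic design is the *sparse ruler*, a set of $O(\sqrt d)$ positions in which every distance $0,\dots,d-1$ occurs. A smaller array has *holes*: distances that it never measures. Low rank makes it possible to fill the holes, and $O(\sqrt k)$ sensors determine a rank-$k$ matrix from unlimited data [QP17]. Eldar et al. asked whether a sample-efficient method can reach this size without assumptions on the frequencies. They also asked for the true tradeoff between sensors and samples.

We answer both questions, up to subpolynomial factors, for arrays that are built once and must then work for every $T$.

### 1.1 Our contributions in brief

Our main finding is that filling holes has a polynomial statistical cost. Every array with $m\le\sqrt d/3$ sensors needs about $(1+k/m)^2$ times as many samples as a good ruler with the same ESC. We construct arrays that pay essentially no more than this, down to nearly $\sqrt k$ sensors.

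| Array size | Optimal VSC | Optimal VSC when $s=m$ | Upper bound | Lower bound |
|---|---|---|---|---|
| $m\le \sqrt k/3$ | $\infty$ | $\infty$ | – | Thm. 2 |
| $\Lambda^{C}\sqrt k\le m\le\sqrt d/3$ | $\varepsilon^{-2}(1+\frac ks)^2(1+\frac km)^2$ | $\varepsilon^{-2}(1+\frac km)^4$ | Thm. 3 | Thm. 2 |
| $m\ge C\sqrt d$ | $\varepsilon^{-2}(1+\frac ks)^2$ | $\varepsilon^{-2}(1+\frac km)^2$ | Thm. 4 | Thm. 2 |

*Table 1. The middle row is tight up to powers of the subpolynomial quantity $\Lambda$ defined in (1). The last row is tight up to powers of $\log d$.*

For example, take $k=d^{0.9}$, constant $\varepsilon$ and $s=m$. With $C\sqrt d$ sensors the optimal VSC is $d^{0.8+o(1)}$. With $\sqrt d/3$ sensors it is $d^{1.6+o(1)}$. The matrix is identifiable in both cases, with a wide margin.

### 1.2 Comparison to prior work

The lower bounds of [ELMM20] are $\Omega(d^{3-4\alpha}/\varepsilon^2)$ samples for rulers of size $d^\alpha$ at full rank, and roughly $k$ entries in total at rank $k$. Neither reflects a cost of holes. For arrays of size near $\sqrt k$, the known upper bounds either assume separated frequencies and use $\mathrm{poly}(d)$ samples [QP17], or assume that $T$ is circulant, draw the array at random and measure error in the Frobenius norm [LLMM20]. To our knowledge, the middle row of Table 1 and the jump at $\sqrt d$ are new.

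## 2 Discussion of Results

Throughout, $d\ge16$, $1\le k\le d$, $2\le s\le m\le d$ and $0<\varepsilon\le1/4$. The spectral norm is written $\|\cdot\|$.

**Problem 1 (Estimation from a fixed array).** Choose a set $R\subseteq[d]$ with $|R|\le m$ and an algorithm. The algorithm reads at most $s$ entries, all at positions in $R$, from each of $n$ independent samples of $\mathcal N(0,T)$. For every positive semidefinite (PSD) Toeplitz $T\in\mathbb R^{d\times d}$ of rank at most $k$, it must return $\tilde T$ with $\|\tilde T-T\|\le\varepsilon\|T\|$ with probability at least $2/3$.

The algorithm may be randomized, and each query may depend on all earlier answers. The set $R$ is not random. This differs from a guarantee in which $T$ is fixed first and the success probability includes a random choice of array. Our lower bound for arrays with holes says nothing about that weaker guarantee, although it applies to every array that such a choice can produce.

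Let $n^*$ be the least $n$ for which Problem 1 is solvable, and put
$$\Lambda=\exp\big((\log k)^{3/4}+(\log\log(d/\varepsilon))^3\big).\tag{1}$$
Then $\Lambda\ge\log(d/\varepsilon)$, and $\Lambda=d^{o(1)}$ when $\varepsilon\ge1/\mathrm{poly}(d)$.

**Theorem 1 (Three regimes).** *There is an absolute constant $C$ such that the following hold.*

1. *If $m\le\sqrt k/3$, then $n^*=\infty$.*
2. *If $\Lambda^C\sqrt k\le m\le\sqrt d/3$, then*
$$(\log d)^{-C}\le\frac{n^*}{\varepsilon^{-2}(1+k/s)^2(1+k/m)^2}\le\Lambda^C.$$
3. *If $m\ge C\sqrt d$, then*
$$(\log d)^{-C}\le\frac{n^*}{\varepsilon^{-2}(1+k/s)^2}\le(\log d)^C.$$

### 2.1 What is known

For rank-$k$ matrices, [ELMM20] obtain VSC $\tilde O(\min(k^2,d)/\varepsilon^2)$ from a ruler of size $\Theta(\sqrt d)$. Using Prony's method they obtain VSC $\tilde O(1/\varepsilon^2)$ from $2k$ consecutive sensors. For nearly low-rank matrices they use a random array of size $\tilde O(k^2)$. Later work gave sublinear query and running time bounds with $\mathrm{poly}(k,\log d)$ entries [KLMMS23, MS24]. Apart from the ruler, these methods use more sensors than sources.

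### 2.2 What is new: arrays with holes

**Theorem 2 (Lower bound).** *Suppose Problem 1 is solved with $n$ samples, even just for circulant $T$. Then $m>\sqrt k/3$ and $n=\Omega(\varepsilon^{-2})$. If $k\ge Cs\log^4d$, then $n=\Omega(k^2/(s^2\varepsilon^2))$. If in addition $m\le\sqrt d/3$, then*
$$n=\Omega\left(\frac{k^4}{s^2m^2\varepsilon^2\log^4m}\right).$$

The reason for the last bound is as follows. An array with many holes cannot see a certain signed spectrum, which has a peak of height $\varepsilon$ and total mass $O(\varepsilon m)$. This spectrum may involve about $m^2$ frequencies, so the rank constraint appears to exclude it. However, its diffuse part can be imitated by $k$ random sources, each of power about $\eta=\varepsilon m/k$. We show that the imitation cannot be detected until a single source of that power can be detected. In the presence of $k$ sources of unit power, that takes about $(k/s)^2/\eta^2$ samples.

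The upper bounds do not need Gaussian data. Call a mean-zero random vector $X$ with covariance $T$ *regular* if $\mathbb E\langle v,X\rangle^4\le C_4(v^\top Tv)^2$ for all $v$. Constants in the upper bounds may depend on $C_4$. Write $\mathrm{tail}_k(T)$ for the sum of all but the $k$ largest eigenvalues of $T$.

**Theorem 3 (Explicit arrays with holes).** *Let $m\ge\Lambda^C\sqrt k$ and $n\ge\Lambda^C\varepsilon^{-2}(1+k/s)^2(1+k/m)^2$. There is an array of size at most $m$, and an algorithm with ESC $s$, such that for every regular distribution with Toeplitz covariance $T$, with probability at least $9/10$,*
$$\|\tilde T-T\|\le\varepsilon\|T\|+\Big(\frac{\varepsilon}{k+s}+\frac{C\log^4d}{m}\Big)\mathrm{tail}_k(T).$$
*The array is constructed deterministically in time $\mathrm{poly}(d/\varepsilon)$. The algorithm solves $O(\log^2d)$ second-order cone programs of polynomial size.*

The term $\mathrm{tail}_k(T)/m$ is unavoidable for $m\le\sqrt d/3$, even with infinitely many samples (Proposition 16).

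### 2.3 What is new: rulers

To identify the cost of holes, we also need the rate without them.

**Theorem 4 (Explicit rulers).** *Let $m\ge C\sqrt d$ and $n\ge C\varepsilon^{-2}(1+k/s)^2\log^9d$. There is an array of size at most $m$, constructed deterministically in polynomial time, and a polynomial-time algorithm with ESC $s$, with the following guarantee. For every regular distribution whose covariance $T$ is Toeplitz and satisfies $\operatorname{tr}T\le k\|T\|$, we have $\|\tilde T-T\|\le\varepsilon\|T\|$ with probability at least $9/10$.*

For $s=m=\Theta(\sqrt d)$, this replaces the factor $\min(k^2,d)$ of [ELMM20] by $1+k^2/d$. For $k=d$ and $s=d^\alpha$, Theorem 2 shows that their upper bound $\tilde O(d^{2-2\alpha}/\varepsilon^2)$ is tight.

Theorem 1 follows from Theorems 2–4. In the case $k<Cs\log^4d$, both $k/s$ and $k/m$ are polylogarithmic, so the bound $\Omega(\varepsilon^{-2})$ suffices.

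### 2.4 Related work

Sarangi et al. [SHRP23] give finite-sample guarantees for direction finding with hole-free arrays. Cheng and Chen [CC26] prove minimax bounds for rulers near white noise. In sparse regression, Chen, Li, Tian and Zhu [CLTZ26] show that $\ell_\infty$ recovery from a Gaussian design needs about $k^2$ measurements when the signal and the noise may both depend on the design. Theorem 2 is similar in spirit, but its only noise is ordinary sampling error, and it covers every design.

Our lower bound uses the method of moment-matching priors [LNS99, CL11, WY16]. The estimator of Theorem 3 corrects a rough $\ell_1$ estimate using incoherent measurements. That idea appears in deterministic sketching [NNW14] and in the debiased Lasso [ZZ14].

The rough estimate builds on the link between lossless expansion and $\ell_1$ recovery [BGIKS08]. Cheraghchi and Indyk [CI16] used this link for the Walsh–Hadamard transform. Their argument relies on subgroups and does not apply directly to cyclic groups; see [LN20]. Our substitute, Lemma 10, adapts the condenser of Ta-Shma, Umans and Zuckerman [TUZ07], which comes from [NW94, Tre01] and uses the weak designs of [RRV02]. Covering a hashing pattern by a difference set of square-root size is an idea from [LLMM20].

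### 2.5 Open questions

**Smaller overhead.** Can $\Lambda^C$ be replaced by a power of $\log d$? This would also narrow the range just above $\sqrt k$ that Theorem 1 leaves open.

**The transition.** We locate the jump only within a constant factor of $\sqrt d$. The behavior of an array with very few holes remains to be determined.

**Running time.** Our algorithms take time polynomial in $d$. Can the same rates be attained in sublinear time?

## 3 Notation and Preliminaries

We write $A\lesssim B$ for $A=O(B)$. Let $e(\theta)=e^{2\pi i\theta}$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $|\theta|_\circ$ be the distance from $\theta$ to $\mathbb Z$. We write $T_{t,t'}=a_{t-t'}$, so $a_0=\operatorname{tr}T/d$. For a set $Q$, the matrix $T_Q$ is the corresponding principal submatrix. For $\alpha:\mathbb Z_p\to\mathbb C$, let $\hat\alpha(\xi)=\sum_u\alpha(u)e(u\xi/p)$. The uniform distribution on a multiset $Q$ is $\mu_Q$.

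### 3.1 Fourier analytic tools

**Fact 5.** *If $T$ is PSD and Toeplitz, then $a_\ell=\int_{\mathbb T}e(\ell\theta)\,d\mu(\theta)$ for $|\ell|<d$, for some measure $\mu\ge0$. The symmetric Toeplitz matrix with first row $c\in\mathbb R^d$ has norm at most $3\sup_\theta|\sum_{\ell=0}^{d-1}c_\ell e(\ell\theta)|$.*

These are the Vandermonde decomposition and the usual bound by the symbol; see [ELMM20, §3.1].

**Fact 6 (Flat multisets).** *For all integers $p\ge2$ and $\sigma\ge1$, one can construct in time $\mathrm{poly}(p,\sigma)$ a multiset $Q\subseteq\mathbb Z_p$ of size $\sigma$ with $|\hat\mu_Q(\xi)|^2\lesssim\log(2p)/\sigma$ for all $\xi\ne0$.*

This follows from Hoeffding's inequality and the method of conditional expectations.

**Fact 7 ([RV08]).** *Let $f_j$, $j\in\mathbb Z_d$, be the orthonormal Fourier basis of $\mathbb C^d$. If $C_0s\log^4d\le\kappa\le d$, where $C_0$ is an absolute constant, there is a set $H\subseteq\mathbb Z_d$ with $|H|\le\kappa$ such that $\sum_{j\in H}|\langle f_j,v\rangle|^2\ge\frac{\kappa}{4d}\|v\|_2^2$ for every $s$-sparse $v$.*

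### 3.2 Reduction to cyclic problems

Both upper bounds split the lags into *blocks*. Start at $\ell_0=0$. While $d-\ell_0\ge23$, cut off the block
$$J=\{\ell_0,\dots,\ell_0+N-1\},\qquad N=\lfloor(d-\ell_0)/23\rfloor,$$
and increase $\ell_0$ by $N$. The quantity $d-\ell_0$ decreases geometrically. So the set $\mathcal J$ of blocks has size $O(\log d)$, and $\sum_{J\in\mathcal J}\sqrt{|J|}=O(\sqrt d)$. At most 22 lags remain. To measure them, we always put the first position and the last 22 positions in $R$.

The next lemma turns each block into a problem on a cyclic group. It accounts for off-grid frequencies and for the limit of $s$ reads per sample. Its proof is in Appendix A.

**Lemma 8 (Cyclic form of a block).** *Let $J$ be a block of size $N$, and let $2N\le p\le21N$. There are explicit sets $R(u)\subseteq[d]$ of size at most 4, for $u\in\mathbb Z_p$, with the following property. For each regular distribution with Toeplitz covariance $T$, there are $x\in\mathbb C^p$ and $y\in\mathbb R_{\ge0}^p$ such that:*

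*(i) $a_\ell=\sum_\xi x_\xi e(\ell\xi/p)$ for all $\ell\in J$.*

*(ii) $\|y\|_1\lesssim a_0m/s$ and $p\|y\|_\infty\lesssim\|T\|+\operatorname{tr}T/s$.*

*(iii) Suppose $|R|\le m$, and $R\supseteq R(u)$ for every $u$ in the support of $\alpha$ or $\beta$. From $n_0$ samples we can compute a statistic $\mathcal E(\alpha,\beta)$ with*
$$\mathbb E\,\mathcal E(\alpha,\beta)=\sum_\xi x_\xi\hat\alpha(\xi)\overline{\hat\beta(\xi)},\qquad\operatorname{Var}\mathcal E(\alpha,\beta)\lesssim\frac{\|\alpha\|_y^2\|\beta\|_y^2}{n_0},$$
*where $\|\alpha\|_y^2=\sum_\xi y_\xi|\hat\alpha(\xi)|^2$. The same $s$ reads per sample serve all blocks and all $\alpha,\beta$.*

*(iv) There is a set $S$ of size at most $K=O(k\log^2(d/\varepsilon))$ with $d\|x_{S^c}\|_1\lesssim\mathrm{tail}_k(T)+\varepsilon\|T\|$.*

Note that $p\le d$. It now suffices to estimate each $x$ coordinatewise.

**Lemma 9 (Assembling the blocks).** *Suppose that, for every block, $n_0$ samples give an estimate $x'$ with $p\,\mathbb E|x'_\zeta-x_\zeta|\le\eta$ for all $\zeta$. Then $O(n_0\log d)$ samples give $\tilde T$ such that, with probability at least $9/10$,*
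$$\|\tilde T-T\|\lesssim\eta\log^2d+\frac{\operatorname{tr}T}{s\sqrt{n_0}}.$$

*Proof.* Repeat on $O(\log d)$ independent batches, and take coordinatewise medians of real and imaginary parts. There are $O(d)$ coordinates in total. So with probability $0.95$ the medians $x''$ satisfy $p\|x''-x\|_\infty\lesssim\eta$ in every block. Set $\tilde a_\ell=\operatorname{Re}\sum_\xi x''_\xi e(\ell\xi/p)$ for $\ell\in J$. Then
$$\sup_\theta\Big|\sum_{\ell\in J}(\tilde a_\ell-a_\ell)e(\ell\theta)\Big|\le\|x''-x\|_\infty\sup_\theta\sum_\xi\min\Big(N,\frac1{2|\theta+\xi/p|_\circ}\Big)\lesssim\eta\log d.$$
Each remaining lag has an unbiased estimate with standard deviation $O(\operatorname{tr}T/(s\sqrt{n_0}))$, by (6) in Appendix A. Apply Chebyshev's inequality to these lags, sum over the blocks, and use Fact 5. ∎

## 4 Covariance Estimation by Ruler

Our ruler is the sum of a perfect difference set and a flat multiset. The first makes the estimator unbiased, and the second reduces its variance.

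*Proof of Theorem 4.* Fix a block. Choose a prime $q$ with $\sqrt{2N}\le q\le4\sqrt N$, and let $p=q^2+q+1\le21N$. By Singer's construction [Sin38], there is a set $P\subseteq\mathbb Z_p$ of size $q+1$, containing $0$, in which every nonzero residue occurs exactly once as a difference. Equivalently,
$$|\hat 1_P(\xi)|^2=q+p\,\mathbf 1[\xi=0].$$

Take $Q$ from Fact 6, of size $\sigma=\lceil m/(16|\mathcal J|q)\rceil$, and install $R(u)$ for all $u\in P+Q$. Over all blocks this uses at most $m/2+O(\sqrt d)\le m$ positions.

For $\zeta\in\mathbb Z_p$, define
$$\beta_\zeta(u)=\mu_Q(u)e(-u\zeta/p),\qquad\alpha_\zeta(u)=(1_P*\mu_Q)(u)e(-u\zeta/p).\tag{2}$$
Then $|\hat\alpha_\zeta(\xi)|^2-q|\hat\beta_\zeta(\xi)|^2=p\,\mathbf 1[\xi=\zeta]$. By Lemma 8(iii),
$$x'_\zeta=\tfrac1p\big(\mathcal E(\alpha_\zeta,\alpha_\zeta)-q\,\mathcal E(\beta_\zeta,\beta_\zeta)\big)$$
is unbiased for $x_\zeta$. Since $q/\sigma\lesssim d\log d/m$, Lemma 8 also gives
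$$\sqrt{n_0}\,p\,\mathbb E|x'_\zeta-x_\zeta|\lesssim\|\alpha_\zeta\|_y^2+q\|\beta_\zeta\|_y^2\lesssim py_\zeta+\frac{q\log d}{\sigma}\|y\|_1\lesssim\Big(\|T\|+\frac{\operatorname{tr}T}s\Big)\log^2d.$$
Apply Lemma 9 with $n_0=\Theta(\varepsilon^{-2}(1+k/s)^2\log^8d)$. ∎

## 5 Covariance Estimation by Arrays with Holes

With fewer sensors we cannot afford the set $P$. The statistic $\mathcal E(\beta_\zeta,\beta_\zeta)$ is then biased, because every other frequency leaks into it with weight up to about $1/m$. We subtract this leakage using a rough estimate of $x$ in $\ell_1$.

### 5.1 A rough estimate

For an integer $B$, let $D(\theta)=B^{-1/2}\sum_{j=0}^{B-1}e(j\theta)$, and let $F=|D|^2$ be the Fejér kernel. A tuple $\mathbf q\in\mathbb Z_p^M$ hashes the frequency $\xi$ to the point $\mathbf q\xi/p\in\mathbb T^M$. Define the blurred image of $z\in\mathbb C^p$ under this hash by
$$(A_{\mathbf q}z)(\theta)=\sum_\xi z_\xi\prod_{j=1}^MF(q_j\xi/p-\theta_j).$$
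Let $\Gamma\subset\mathbb T^M$ be the grid of spacing $1/(3B)$, and let $\|f\|_\Gamma$ be the average of $|f|$ over $\Gamma$. In Appendix B we show that a few hashes suffice to detect every concentrated vector.

**Lemma 10 (Hashing).** *Let $B$ be an integer exceeding an absolute constant, and put $b=\log B$. Let $p$ be a prime with $B\le p\le e^B$, and let $1\le K\le e^{b^4}$. In time $\mathrm{poly}(p,e^{b^3})$ one can construct an even integer $M$, a family $\mathcal F\subseteq\mathbb Z_p^M$ and a number $\kappa$, with*
$$|\mathcal F|,\ \kappa\le e^{O(b^3)},\qquad(3B)^M\le Ke^{O(b^3)},$$
*such that for all $z\in\mathbb C^p$ and all $S$ with $|S|\le K$,*
$$\|z_S\|_1\le\tfrac13\|z\|_1+\kappa\max_{\mathbf q\in\mathcal F}\|A_{\mathbf q}z\|_\Gamma.\tag{3}$$

**Lemma 11 (Rough estimate).** *In Lemma 8, let $p$ be prime and let $\Lambda^{C'}\sqrt k\le\sigma<p$, for a large constant $C'$. Using statistics supported on a fixed set of at most $\sigma$ residues, we can compute $\tilde x$ with*
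$$d\,\mathbb E\|\tilde x-x\|_1\lesssim\mathrm{tail}_k(T)+\varepsilon\|T\|+\Lambda^{O(1)}\Big(1+\frac k\sigma\Big)\frac{m\operatorname{tr}T}{s\sqrt{n_0}}.$$

*Proof.* Take $K$ and $S$ from Lemma 8(iv). Let $B$ be the least integer exceeding $\log d$, $\exp((\log K)^{1/4})$ and the constant in Lemma 10. Then $e^{b^3}\le\Lambda^{O(1)}$ and $B\le\sigma$, so that lemma applies.

*Measuring the hashes.* Fix an integer $0\le r\le M/2$. For $\mathbf q\in\mathcal F$ and $\theta\in\Gamma$, write $\vartheta_j=q_j\xi/p-\theta_j$, and define $\alpha,\beta$ by
$$\hat\alpha(\xi)=\prod_{j\le r}F(\vartheta_j)\prod_{j>2r}D(\vartheta_j),\qquad\hat\beta(\xi)=\prod_{r<j\le2r}F(\vartheta_j)\prod_{j>2r}D(\vartheta_j).$$
Since $\hat\alpha\overline{\hat\beta}=\prod_jF(\vartheta_j)$, the statistic $w_{\mathbf q}(\theta)=\mathcal E(\alpha,\beta)$ is unbiased for $(A_{\mathbf q}x)(\theta)$.

Expanding the products shows that $\alpha$ and $\beta$ are each supported in a set of at most $(2B)^{M-r}$ residues that does not depend on $\theta$. Choose the least $r$ with $2|\mathcal F|(2B)^{M-r}\le\sigma$. The value $r=M/2$ satisfies this inequality when $C'$ is large. By minimality, $B^r\le\Lambda^{O(1)}(1+k/\sigma)$.

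In each coordinate, the grid average of any translate of $F$ is $1$, and $F\le B$. So the averages of $\|\alpha\|_y^2$ and $\|\beta\|_y^2$ over $\theta\in\Gamma$ are at most $B^r\|y\|_1$. Put $\Delta=\max_{\mathbf q}\|w_{\mathbf q}-A_{\mathbf q}x\|_\Gamma$. Lemma 8(iii) and Cauchy–Schwarz give
$$\mathbb E\Delta\lesssim|\mathcal F|B^r\|y\|_1/\sqrt{n_0}.\tag{4}$$

*Decoding.* Let $\tilde x$ minimize $\|z\|_1+2\kappa\max_{\mathbf q}\|A_{\mathbf q}z-w_{\mathbf q}\|_\Gamma$ over $z$, and put $v=\tilde x-x$. The triangle inequality gives
$$\|\tilde x\|_1\ge\|x\|_1-2\|x_{S^c}\|_1+\|v\|_1-2\|v_S\|_1.$$
Comparing the objective at $\tilde x$ and at $x$ therefore yields
$$\|v\|_1-2\|v_S\|_1+2\kappa\max_{\mathbf q}\|A_{\mathbf q}v\|_\Gamma\le2\|x_{S^c}\|_1+4\kappa\Delta.$$
By (3), the left side is at least $\|v\|_1/3$. Now use (4) and parts (ii) and (iv) of Lemma 8. ∎

### 5.2 Removing the bias

> **Algorithm 1: Estimation from an array with holes**
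>
> Set $\sigma=\lfloor m/(16|\mathcal J|)\rfloor$. For each block:
>
> 1. Choose a prime $p\in[2N,4N]$.
> 2. If $p\le\sigma$, set $Q=\mathbb Z_p$ and $\tilde x=0$. Otherwise take $Q$ of size $\sigma$ from Fact 6, and $\tilde x$ from Lemma 11.
> 3. With $\beta_\zeta$ as in (2), set $\;x'_\zeta=\mathcal E(\beta_\zeta,\beta_\zeta)-\sum_{\xi\ne\zeta}|\hat\mu_Q(\xi-\zeta)|^2\,\tilde x_\xi$.
>
> Combine batches and blocks as in Lemma 9.

*Proof of Theorem 3.* Each block uses at most $2\sigma$ residues, so $|R|\le8\sigma|\mathcal J|+23\le m$. The error in step 3 is
$$x'_\zeta-x_\zeta=\big(\mathcal E(\beta_\zeta,\beta_\zeta)-\mathbb E\,\mathcal E(\beta_\zeta,\beta_\zeta)\big)+\sum_{\xi\ne\zeta}|\hat\mu_Q(\xi-\zeta)|^2(x_\xi-\tilde x_\xi).$$
The weights in the sum are $O(\log^2d/m)$, and they vanish if $p\le\sigma$. The first term has expected modulus $O((y_\zeta+\|y\|_1\log^2d/m)/\sqrt{n_0})$. Lemmas 8 and 11 now give
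$$p\,\mathbb E|x'_\zeta-x_\zeta|\lesssim\frac{\Lambda^{O(1)}}{\sqrt{n_0}}\Big(\|T\|+\Big(1+\frac km\Big)\frac{\operatorname{tr}T}s\Big)+\frac{\log^2d}m\big(\mathrm{tail}_k(T)+\varepsilon\|T\|\big).$$
Apply Lemma 9 with $n_0=\Theta(n/\log d)$, and use $\operatorname{tr}T\le k\|T\|+\mathrm{tail}_k(T)$. For large $C$, the terms involving $n_0$ contribute at most $\frac\varepsilon2\|T\|+\frac\varepsilon{k+s}\mathrm{tail}_k(T)$. The remaining multiple of $\varepsilon\|T\|$ has coefficient $O(\log^4d/m)$, which is at most $1/2$ because $m\ge\Lambda^C$. ∎

## 6 Lower Bounds

For $1\le j<d/2$, let $\Pi_j$ be the real circulant matrix with entries $\frac2d\cos(2\pi j(t-t')/d)$. The $\Pi_j$ are mutually orthogonal projections of rank two. Hence $\|\sum_jv_j\Pi_j\|=\|v\|_\infty$. We write $v^+$ and $v^-$ for the positive and negative parts of a real vector $v$.

### 6.1 Three lemmas

The first lemma shows that the behavior of any algorithm is close to a low-degree polynomial in the power of one weak source.

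**Lemma 12 (Smoothness).** *Let $\Sigma,A$ be PSD with $\operatorname{rank}A\le2$. Suppose $\Sigma_Q\succ0$ and $A_Q\preceq\gamma\Sigma_Q$ whenever $|Q|=s$. Consider an adaptive test with ESC $s$, and let $f(z)$ be its acceptance probability on $n$ samples of $\mathcal N(0,\Sigma+zA)$. Put $z_0=1/(4\gamma\sqrt n)$. For every $L\ge0$ there is a polynomial $f_L$ of degree at most $L$ with*
$$|f(z)-f_L(z)|\le4(z/z_0)^{L+1}\qquad(0\le z\le z_0/2).$$

*Proof.* By Cauchy's estimates, it suffices to extend $f$ holomorphically to $|z|<z_0$ with $|f|\le2$. By averaging, we may assume that the test is deterministic. By adding queries, we may assume that it reads exactly $s$ distinct entries of each sample.

The sequence $o\in\mathbb R^{ns}$ of answers determines the set $Q_i$ read from sample $i$ and the values $o_i$ seen there. The density of $o$ is
$$\rho_z(o)=\prod_{i=1}^n\varphi_{z,Q_i}(o_i),$$
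where $\varphi_{z,Q}$ is the density of $\mathcal N(0,(\Sigma+zA)_Q)$. For every real $z>-1/\gamma$, this is a product of one-dimensional conditional densities taken in the order of the queries. So it integrates to $1$.

Now let $z$ be complex with $|z|\le1/(2\gamma)$, and set $z'=\operatorname{Re}z+2\gamma|z|^2$. Diagonalize $\Sigma_Q$ and $A_Q$ simultaneously. Then $\varphi_{z,Q}$ depends on $z$ through at most two factors of the form
$$(1+z\lambda)^{-1/2}\exp\big(-u^2/(2(1+z\lambda))\big),\qquad0<\lambda\le\gamma,\quad u\in\mathbb R.$$
Since $\operatorname{Re}(1+z\lambda)\ge1/2$,
$$\Big(\operatorname{Re}\frac1{1+z\lambda}\Big)^{-1}=1+\lambda\operatorname{Re}z+\frac{(\lambda\operatorname{Im}z)^2}{1+\lambda\operatorname{Re}z}\le1+z'\lambda\le|1+z\lambda|\,(1+4\gamma^2|z|^2).$$
Therefore $|\varphi_{z,Q}|\le(1+4\gamma^2|z|^2)\varphi_{z',Q}$ pointwise, with the same $z'$ for every $Q$. It follows that $\int|\rho_z|\le\exp(4n\gamma^2|z|^2)\le2$ for $|z|\le z_0$. By Cauchy's formula and Fubini's theorem, the integral of $\rho_z$ over the acceptance region is the required extension. ∎

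The second lemma supplies a peaked spectrum that the array cannot see.

**Lemma 13 (A blind direction).** *A linear map on $\mathbb R^{2m^2}$ of rank at most $m^2$ has a kernel vector $v\ne0$ with $\|v\|_1\le2m\|v\|_\infty$.*

*Proof.* The orthogonal projection onto the kernel has trace at least $m^2$, so some diagonal entry, say the $j$th, is at least $1/2$. Let $v$ be its $j$th column. Then $v_j=\|v\|_2^2\ge1/2$, and so $\|v\|_\infty\ge\|v\|_2/\sqrt2\ge\|v\|_1/(2m)$. ∎

The third lemma lets us imitate a small deterministic power by a random power that is usually zero.

**Lemma 14 (Sparse imitation).** *Let $v\ge0$, $\eta>0$ and $L\ge1$. There are nonnegative random variables $U,V$, each nonzero with probability at most $4L^2v/\eta$, such that:*

- *if $v\ge\eta/(4L^2)$, then $U=0$ and $V=v$;*
- *otherwise $U+v$ and $V$ take values in $[0,\eta]$ and have the same first $L$ moments.*

*Proof.* Only the case $0<v<\eta/(4L^2)$ needs an argument. Let $P$ be a polynomial of degree at most $L$ with $|P|\le1$ on $[v,\eta]$, and let $W=\max_{[0,\eta]}|P|$. Markov's polynomial inequality gives $|P'|\le2L^2W/\eta$ on $[0,\eta]$. Hence $W\le1+W/2$, so $W\le2$ and $|P(v)-P(0)|\le4L^2v/\eta$.

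By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda=\lambda_+-\lambda_-$ on $[v,\eta]$, of total variation at most $4L^2v/\eta$, with
$$P(v)-P(0)=\int P\,d\lambda\qquad\text{whenever }\deg P\le L.$$
Taking $P=1$ shows that $\lambda_+$ and $\lambda_-$ have the same mass $c$. Give $U+v$ the law $(\delta_v+\lambda_-)/(1+c)$, and give $V$ the law $(\delta_0+\lambda_+)/(1+c)$. ∎

### 6.2 Proof of Theorem 2

**Too few sensors.** Suppose $k\ge9m^2$. The map $v\mapsto(\sum_{j\le m^2+1}v_j\Pi_j)_R$ has a kernel vector with $\|v\|_\infty=1$. The two matrices $\sum_jv_j^\pm\Pi_j$ have rank at most $k$ and norm at most $1$, and they are at distance $1$. They give the same distribution on $R$, so no algorithm succeeds on both.

**The bound $\Omega(\varepsilon^{-2})$.** If $T$ is a multiple of the all-ones matrix, the task is to estimate the variance of a scalar Gaussian to relative error $\varepsilon$. This takes $\Omega(\varepsilon^{-2})$ samples.

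**A background.** From now on let $k\ge Cs\log^4d$. Take $H$ from Fact 7 with $\kappa=\lfloor k/8\rfloor$. Let $T^0$ be the orthogonal projection onto the span of the $f_j$ with $j\in H\cup(-H)$. It is real and circulant, and its rank is at most $k/4$. For $|Q|=s$ we have $T^0_Q\succeq\frac k{64d}I$ and $(\Pi_j)_Q\preceq\frac{2s}dI$. So Lemma 12 applies to every $\Sigma\succeq T^0$ and $A=\Pi_j$, with
$$\gamma=128s/k.$$

Call $j$ *free* if $\Pi_jT^0=0$. At least $(d-2)/2-d/8\ge d/4$ indices are free. For a free index $j$, the *$j$-test* runs the estimator and accepts if $\frac12\operatorname{tr}(\Pi_j\tilde T)>3\varepsilon/2$.

**The quadratic bound.** The matrices $T^0$ and $T^0+3\varepsilon\Pi_j$ have norm $1$ and rank at most $k$. The acceptance probabilities of the $j$-test on them differ by at least $1/3$. Lemma 12 with $L=0$ then gives $z_0\le36\varepsilon$, that is,
$$\sqrt n\gtrsim\frac k{s\varepsilon}.\tag{5}$$

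**The quartic bound.** Let $m\le\sqrt d/3$, and set
$$L=\lceil\log_2(32m^2)\rceil,\qquad\eta=10^4\,\varepsilon mL^2/k.$$
We must show that $\sqrt n\gtrsim k/(s\eta)$. If $\eta\ge\varepsilon$, this follows from (5). So assume $\eta<\varepsilon$, and suppose for a contradiction that $\sqrt n\le1/(8\gamma\eta)$. This means $\eta\le z_0/2$.

Choose a set $G$ of $2m^2\le d/4$ free indices. By Lemma 13, there are $v\in\mathbb R^G$ and $j_0\in G$ with
$$\Big(\sum_{j\in G}v_j\Pi_j\Big)_R=0,\qquad v_{j_0}=\|v\|_\infty=3\varepsilon,\qquad\|v\|_1\le6\varepsilon m.$$
Independently for each $j\in G$, take $U_j,V_j$ from Lemma 14 applied to $|v_j|$. Define two random covariance matrices:
$$T^+=T^0+\sum_{v_j>0}V_j\Pi_j+\sum_{v_j\le0}U_j\Pi_j,\qquad T^-=T^0+\sum_{v_j<0}V_j\Pi_j+\sum_{v_j\ge0}U_j\Pi_j.$$
Let $P^+$ and $P^-$ be the acceptance probabilities of the $j_0$-test, averaged over $T^+$ and $T^-$ respectively.

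*The test separates the two priors.* All the random coefficients lie in $[0,1]$, so $\|T^\pm\|=1$. In either matrix, the expected number of nonzero random coefficients is at most $4L^2\|v\|_1/\eta\le24k/10^4$. With probability at least $0.99$ there are at most $k/4$ of them, and then the rank is at most $k$.

Since $v_{j_0}>\eta$, the coefficient of $\Pi_{j_0}$ is always $3\varepsilon$ in $T^+$ and always $0$ in $T^-$. The guarantee of the estimator therefore gives $P^+\ge0.66$ and $P^-\le0.34$.

*No test separates them.* In $T^+$ and in $T^-$, replace each $V_j$ that occurs by $U_j+|v_j|$, one index at a time. At each step, condition on the other coefficients. They are nonnegative, so together with $T^0$ they form a matrix $\Sigma\succeq T^0$.

Either the step changes nothing, or it exchanges two variables in $[0,z_0/2]$ that have the same first $L$ moments. In the second case, the polynomial $f_L$ of Lemma 12 has the same expectation under both. So the acceptance probability changes by at most $2\cdot4\cdot2^{-L-1}=2^{2-L}$.

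There are at most $2m^2$ steps in total. They end at the two matrices
$$T^0+\sum_jU_j\Pi_j+\sum_jv_j^+\Pi_j\qquad\text{and}\qquad T^0+\sum_jU_j\Pi_j+\sum_jv_j^-\Pi_j.$$
These agree on $R\times R$, so the test accepts them with equal probability. Hence $P^+-P^-\le2^{3-L}m^2\le1/4$, which contradicts $P^+-P^-\ge0.32$. ∎

### 6.3 Two extensions

Forming $s$ arbitrary linear combinations of all $d$ entries does not avoid the fourth power.

**Proposition 15 (Linear sketches).** *Let $2\le s\le\sqrt d/4$, $k\ge64s$ and $\Phi\in\mathbb R^{s\times d}$. An algorithm that sees only $\Phi X$ for each sample $X$, and meets the accuracy guarantee of Problem 1, needs $n=\Omega(k^4/(s^4\varepsilon^2\log^4s))$ samples.*

*Proof.* Only the background changes. Put $A_j=\Phi\Pi_j\Phi^\top$ and $\kappa=\lfloor k/8\rfloor$. Choose a uniformly random set $H$ of $\kappa$ indices and a uniformly random index $j\notin H$. Let $\Sigma=\sum_{i\in H}A_i$ and $\tau_j=\operatorname{tr}((\Sigma+A_j)^\dagger A_j)$, where $\dagger$ denotes the pseudoinverse. By exchangeability, $\mathbb E\tau_j\le s/(\kappa+1)$.

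So for some $H$, at least half of the indices outside $H$ have $\tau_j\le2s/\kappa\le1/2$. Call these indices free. There are at least $d/8\ge2s^2$ of them. Each satisfies $A_j\preceq\tau_j(\Sigma+A_j)$, and hence $A_j\preceq(64s/k)\Sigma$.

Now repeat the last two parts of Section 6.2 with $m=s$ and $T^0=\sum_{i\in H}\Pi_i$. Apply Lemma 13 to $v\mapsto\sum_jv_jA_j$, and apply Lemma 12 to the observed vector in coordinates on the range of $\Sigma$. ∎

**Proposition 16 (The tail term).** *Let $|R|\le m\le\sqrt d/3$. No algorithm that reads only positions in $R$, with any number of samples, achieves error $\frac14\|T\|+\mathrm{tail}_k(T)/(10m)$ with probability $2/3$ for every PSD Toeplitz $T$.*

*Proof.* Take $v$ from Lemma 13 with $\|v\|_\infty=1$ and $(\sum_jv_j\Pi_j)_R=0$. The matrices $\sum_jv_j^\pm\Pi_j$ are indistinguishable and at distance $1$. Their norms are at most $1$, and their traces sum to at most $4m$. So the two permitted errors sum to at most $1/2+2/5<1$. ∎

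## Conclusion

Counting the distances that an array measures tells us when a low-rank Toeplitz matrix can be identified. It does not tell us how many samples are needed. A well-designed ruler estimates each part of the spectrum without bias. A smaller fixed array must subtract the leakage from all other sources, and in the worst case this requires resolving sources about $k/m$ times weaker than the target accuracy. The resulting factor $(1+k/m)^2$ is both necessary and, up to subpolynomial terms, sufficient.

## References

- [BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
- [CC26] Z. Cheng, S. Chen. Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110.
- [CI16] M. Cheraghchi, P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. *SODA*, 2016.
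- [CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- [CLTZ26] Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. *COLT*, 2026. arXiv:2602.16568.
- [ELMM20] Y. Eldar, J. Li, C. Musco, C. Musco. Sample efficient Toeplitz covariance estimation. *SODA*, 2020. arXiv:1905.05643.
- [KLMMS23] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. *SODA*, 2023.
- [LLMM20] H. Lawrence, J. Li, C. Musco, C. Musco. Low-rank Toeplitz matrix estimation via random ultra-sparse rulers. *ICASSP*, 2020. arXiv:1911.08015.
- [LN20] Y. Li, V. Nakos. Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee. *ICALP*, 2020. arXiv:1903.00995.
- [LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
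- [Mof68] A. Moffet. Minimum-redundancy linear arrays. *IEEE Trans. Antennas Propag.*, 1968.
- [MS24] C. Musco, K. Sheth. Sublinear time low-rank approximation of Toeplitz matrices. *SODA*, 2024. arXiv:2404.13757.
- [NNW14] J. Nelson, H. Nguyen, D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.*, 2014.
- [NW94] N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 1994.
- [QP17] H. Qiao, P. Pal. Gridless line spectrum estimation and low-rank Toeplitz matrix compression using structured samplers: a regularization-free approach. *IEEE Trans. Signal Process.*, 2017.
- [RATL16] D. Romero, D. Ariananda, Z. Tian, G. Leus. Compressive covariance sensing: structure-based compressive sensing beyond sparsity. *IEEE Signal Process. Mag.*, 2016.
- [RRV02] R. Raz, O. Reingold, S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. *J. Comput. System Sci.*, 2002.
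- [RV08] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- [SHRP23] P. Sarangi, M. Hücümenoğlu, R. Rajamäki, P. Pal. Super-resolution with sparse arrays: a non-asymptotic analysis of spatio-temporal trade-offs. arXiv:2301.01734.
- [Sin38] J. Singer. A theorem in finite projective geometry and some applications to number theory. *Trans. Amer. Math. Soc.*, 1938.
- [Tre01] L. Trevisan. Extractors and pseudorandom generators. *J. ACM*, 2001.
- [TUZ07] A. Ta-Shma, C. Umans, D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.
- [WY16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.
- [ZZ14] C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014.

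## A Additional Proofs: The Cyclic Reduction

*Proof of Lemma 8.*

**Reading a sample.** For each sample $X$, draw two independent lists, each of $s'=\lfloor s/2\rfloor$ independent uniform elements of $R$, and read those entries. Let $X'_t$ be $X_t|R|/s'$ times the number of occurrences of $t$ in the first list. Define $X''$ in the same way from the second list.

Write $\phi\cdot X=\sum_t\phi(t)X_t$, and let $\phi,\psi$ be supported in $R$. Given $X$, the variables $\phi\cdot X'$ and $\psi\cdot X''$ are independent, with means $\phi\cdot X$ and $\psi\cdot X$. Moreover,
$$\mathbb E\big[|\phi\cdot X'|^2\,\big|\,X\big]\le|\phi\cdot X|^2+\frac{3m}s\sum_t|\phi(t)|^2X_t^2.$$
By regularity, the right side has $L^2$ norm $O(w(\phi))$, where $w(\phi)=\mathbb E|\phi\cdot X|^2+a_0\frac ms\|\phi\|_2^2$. Cauchy–Schwarz gives
$$\mathbb E\big|(\phi\cdot X')(\psi\cdot X'')\big|^2\lesssim w(\phi)\,w(\psi).\tag{6}$$
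In particular, when $1,\ell+1\in R$, the product $X'_{\ell+1}X''_1$ has mean $a_\ell$ and standard deviation $O(a_0m/s)=O(\operatorname{tr}T/s)$. This is the estimate used for the last lags in Lemma 9.

**Windows.** Let $\chi(u)=\exp(-1/(u(1-u)))$ on $(0,1)$, and $\chi=0$ elsewhere. The Fourier transform of this standard bump is $O(e^{-c\sqrt{|\omega|}})$ at frequency $\omega$. For $t\in\mathbb Z$, let $h(t)$ be proportional to $\chi((t+\frac12)/N)$, normalized so that $\sum_th(t)=p$. Then $h$ is supported on $\{0,\dots,N-1\}$ and $0\le h\lesssim1$. Let $g$ be the indicator of $\{\ell_0,\dots,\ell_0+2N-2\}$.

Put $G(\theta)=\sum_tg(t)e(t\theta)$ and $H(\theta)=\sum_th(t)e(t\theta)$. By Poisson summation, with a smaller $c>0$,
$$|G(\theta)|\le p,\qquad|H(\theta)|\lesssim p\,e^{-c\sqrt{p|\theta|_\circ}}.\tag{7}$$
With $\mu$ from Fact 5, define
$$x_\xi=\frac1{p^2}\int(G\overline H)(\theta-\xi/p)\,d\mu(\theta),\qquad y_\xi=\frac1{p^2}\int(|G|^2+|H|^2)(\theta-\xi/p)\,d\mu(\theta)+\frac{a_0m}{sp}.$$

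**Part (i).** Expanding $G\overline H$ gives
$$\sum_\xi x_\xi e(\ell\xi/p)=\frac1p\sum_{t-t'\equiv\ell\ (\mathrm{mod}\ p)}g(t)h(t')a_{t-t'}.$$
For $\ell\in J$, every nonzero term has $|t-t'-\ell|\le2N-2<p$, so $t-t'=\ell$. Also $g(t'+\ell)=1$ on the support of $h$. Hence the right side equals $a_\ell$.

**Part (ii).** The integral in $y_\xi$ is a sum of two quadratic forms in $T$, so it is at most $\|T\|(\|g\|_2^2+\|h\|_2^2)\lesssim p\|T\|$. Since $m\le d$, this gives the bound on $\|y\|_\infty$. Both windows have length at most $p$, so Parseval's identity on $\mathbb Z_p$ gives $\sum_\xi(|G|^2+|H|^2)(\theta-\xi/p)\lesssim p^2$. As $\mu$ has mass $a_0$, this gives the bound on $\|y\|_1$.

**Part (iii).** Extend $\alpha,\beta$ periodically to $\mathbb Z$. For $\tau\in[p]$, put
$$\phi_\tau(t)=\alpha(t)g(t-\tau),\qquad\psi_\tau(t)=\beta(t)h(t-\tau).$$
These are supported in $[\ell_0+1,\ell_0+2N-2+p]$ and $[1,N-1+p]$ respectively. Both intervals have length at most $2p$, and they lie in $[d]$ because $\ell_0+23N\le d$. Let $R(u)$ consist of their elements congruent to $u$.

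Define $\mathcal E(\alpha,\beta)$ to be the average of $(\phi_\tau\cdot X')\overline{(\psi_\tau\cdot X'')}$ over all $\tau\in[p]$ and the $n_0$ samples. Fourier inversion gives
$$\sum_t\phi_\tau(t)e(t\theta)=\frac1p\sum_\xi\hat\alpha(\xi)\,e\big(\tau(\theta-\xi/p)\big)\,G(\theta-\xi/p),$$
and similarly for $\psi_\tau$. Multiply the first expression by the conjugate of the second, and integrate against $\mu$. Averaging over $\tau$ removes all terms with two different frequencies. This gives the stated mean.

The same calculation, together with $\|\phi_\tau\|_2^2\le\|\alpha\|_2^2=\frac1p\sum_\xi|\hat\alpha(\xi)|^2$, gives $\frac1p\sum_\tau w(\phi_\tau)\lesssim\|\alpha\|_y^2$. Likewise $\frac1p\sum_\tau w(\psi_\tau)\lesssim\|\beta\|_y^2$. By (6), the triangle inequality in $L^2$, and Cauchy–Schwarz over $\tau$, the contribution of one sample has $L^2$ norm $O(\|\alpha\|_y\|\beta\|_y)$. Independence of the samples gives the variance bound.

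**Part (iv).** Let $\Pi$ project onto the top $k$ eigenvectors of $T$. Put $u_\theta=(e(t\theta))_{t\in[d]}$, $P(\theta)=\|\Pi u_\theta\|_2^2$ and $\Omega=\{\theta:P(\theta)\ge d/2\}$. Then
$$\mathrm{tail}_k(T)=\int(d-P)\,d\mu\ge\tfrac d2\,\mu(\Omega^c).$$
The function $P$ is a trigonometric polynomial of degree less than $d$, with $0\le P\le d$ and $\int_{\mathbb T}P=k$. By Bernstein's inequality, $P\ge d/4$ within distance $1/(8\pi d)$ of $\Omega$. So a maximal $1/d$-separated subset of $\Omega$ has $O(k)$ points.

Let $S$ contain every $\xi$ for which $\xi/p$ is within $C''\log^2(d/\varepsilon)/p$ of one of these points. For large $C''$ and every $\theta\in\Omega$,
$$\sum_{\xi\notin S}e^{-c\sqrt{p|\theta-\xi/p|_\circ}}\le\varepsilon/d.$$
For every other $\theta$ this sum is $O(1)$. By (7), $\|x_{S^c}\|_1\lesssim\mu(\Omega^c)+\varepsilon a_0/d$. Since $a_0\le\|T\|$, the claim follows. ∎

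## B Additional Proofs: Hashing

*Proof of Lemma 10.* We regard $F$ as a probability density on $\mathbb T$, and a hash as a noisy observation of a random frequency.

**One observation.** Let $\nu$ have density $F$. We have $F(\theta)\le\min(B,1/(4B|\theta|_\circ^2))$, and $F(\theta)\ge B/3$ for $|\theta|_\circ\le1/(2B)$. Consequently, for an absolute constant $c_0$,
$$\Pr[F(\nu)\ge B/3]\ge1/3,\qquad\mathbb E\log F(\nu)\ge b-c_0.\tag{8}$$
The second bound is Gibbs' inequality against the subprobability density $\frac B2(1+B|\theta|_\circ)^{-2}$, since $\mathbb E\log(1+B|\nu|_\circ)=O(1)$.

By Fact 6, there is a multiset $Q=\{q(\omega):\omega\in\{0,1\}^l\}$ with $l=O(b)$ and $|\hat\mu_Q|\le1/(2B)$ away from $0$. Let $q\sim\mu_Q$ be independent of $\nu$. Since $p\ge B$ is prime, for every $\xi\ne0$,
$$\mathbb E\,F(q\xi/p+\nu)=\sum_{|j|<B}(1-|j|/B)^2\,\hat\mu_Q(j\xi)\le2.\tag{9}$$

**The family.** Set
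$$t=\Big\lceil\frac{\log(3K)}{b-c_0-\log9}\Big\rceil=O(b^3),\qquad w=\lceil lb\rceil.$$
Choose sets $I_1,\dots,I_t\subseteq[l]\times[w]$, each with one element in every row, such that
$$\sum_{j<i}2^{|I_i\cap I_j|}\le e^{1/b}\,t\qquad\text{for all }i.$$
They can be found one at a time by exhaustive search, because a random $I_i$ has $\mathbb E\,2^{|I_i\cap I_j|}=(1+1/w)^l\le e^{1/b}$.

A seed $Y\in\{0,1\}^{[l]\times[w]}$ has restrictions $Y_j\in\{0,1\}^l$ to the sets $I_j$. Fix an index $i$ and an assignment $Y^*$ to the bits outside $I_i$. Let $\mathcal L(i,Y^*)$ be the list of pairs $(j,\omega)$ such that $j<i$ and $\omega$ is a value of $Y_j$ consistent with $Y^*$. This list has at most $e^{1/b}t$ entries.

Let $M$ be the least even integer that is at least $e^{1/b}t+2$. For every $i$, every $Y^*$, and every $q',q''\in Q$, put into $\mathcal F$ the tuple
$$\big((q(\omega))_{(j,\omega)\in\mathcal L(i,Y^*)},\ q',\ q''\big),$$
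padded with zeros to length $M$. Then $|\mathcal F|\le t\,2^{lw+2l}=e^{O(b^3)}$. Since $\log K\le b^4$,
$$M\log(3B)\le(1+O(1/b))\log K+O(b)\le\log K+O(b^3).$$
Set $\kappa=324B\cdot3^M=e^{O(b^3)}$.

To prove (3), we may assume $\|z\|_1=1$ and $\|z_S\|_1>1/3$. It suffices to find $\mathbf q\in\mathcal F$ with $\|A_{\mathbf q}z\|_\Gamma\ge1/\kappa$.

**Some observation is predictable.** Draw a frequency $\Xi$ with $\Pr[\Xi=\xi]=|z_\xi|$. Let $\mathcal G$ be the event $\Xi\in S$, so $\Pr[\mathcal G]>1/3$. Independently draw a uniform seed $Y$, and variables $\nu_{j,\omega}$ with density $F$. Put
$$O_{j,\omega}=q(\omega)\Xi/p+\nu_{j,\omega},\qquad Z_j=O_{j,Y_j}.$$

Let $f_i$ be the conditional density of $Z_i$ given $(Y,Z_1,\dots,Z_{i-1})$. The product $\prod_if_i(Z_i)$ is the joint density of the $Z_i$ given $Y$, evaluated at the observed point. This density is a mixture over frequencies, so the product is at least $|z_\Xi|\prod_jF(\nu_{j,Y_j})$.

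Also $\mathbb E[\log(1/|z_\Xi|)\mid\mathcal G]\le\log(|S|/\Pr[\mathcal G])\le\log(3K)$. By (8) and the choice of $t$,
$$\sum_{i=1}^t\mathbb E[\log f_i(Z_i)\mid\mathcal G]\ge t(b-c_0)-\log(3K)\ge t\log9.$$
Fix an index $i$ whose term is at least $\log9$.

**A predictable observation nearly identifies the frequency.** Let $Y^*$ be the bits of $Y$ outside $I_i$. Let $W$ consist of $Y^*$ and the observations $O_{j,\omega}$ for $(j,\omega)\in\mathcal L(i,Y^*)$. Let $\pi$ be the conditional law of $\Xi$ given $W$. The pair $(Y_i,\nu_{i,Y_i})$ is independent of $(\Xi,W)$. So the conditional density of $Z_i$ given $(W,Y_i)$ is
$$f^*(\theta)=\sum_\xi\pi(\xi)F(\theta-q(Y_i)\xi/p).$$

The pair $(W,Y_i)$ determines $Y$ and $Z_1,\dots,Z_{i-1}$, and therefore determines the density $f_i$. Hence $\mathbb E[f_i(Z_i)/f^*(Z_i)]\le1$, and the same expectation conditioned on $\mathcal G$ is at most $3$. By Jensen's inequality, $\mathbb E[\log f^*(Z_i)\mid\mathcal G]\ge\log9-\log3$. A second application gives
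$$\mathbb E[f^*(Z_i)\mid\mathcal G]\ge3.$$
On the other hand, (9) and $F\le B$ give $\mathbb E[f^*(Z_i)\mid\Xi,W]\le B\pi(\Xi)+2$. Thus $\mathbb E[\pi(\Xi)\mid\mathcal G]\ge1/B$. Since $\pi(\Xi)\le1$,
$$\Pr\big[\pi(\Xi)\ge1/(2B)\big]\ge\frac1{6B}.\tag{10}$$

**Two more observations isolate it.** Draw fresh $q',q''\sim\mu_Q$ and fresh noises $\nu',\nu''$. Observe $q',q''$ together with $Z'=q'\Xi/p+\nu'$ and $Z''=q''\Xi/p+\nu''$. The new conditional law of $\Xi$ is proportional to the weights
$$\pi(\xi)\,F(Z'-q'\xi/p)\,F(Z''-q''\xi/p).$$
Condition on a value of $(\Xi,W)$ in the event of (10). By (8), the weight of $\Xi$ is at least $B/18\ge144$ with probability at least $1/9$. By (9), the other weights have expected sum at most $4$, so their sum exceeds $72$ with probability at most $1/18$. Altogether, with probability at least $1/(108B)$, the new conditional law has an atom of mass at least $2/3$.

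Fix values of $Y^*,q',q''$ for which this probability bound still holds. They specify a tuple $\mathbf q\in\mathcal F$. After we append pure noise in the padded coordinates, the vector of observations has density $A_{\mathbf q}|z|$ on $\mathbb T^M$. At any point where one frequency supplies two thirds of this density, the triangle inequality gives $|A_{\mathbf q}z|\ge\frac13A_{\mathbf q}|z|$. Therefore
$$\|A_{\mathbf q}z\|_{L^1(\mathbb T^M)}\ge\frac1{324B}.$$

**Passing to the grid.** The de la Vallée Poussin kernel $V$ has $\|V\|_{L^1}\le3$. Its Fourier coefficients are $1$ for $|j|\le B$ and $0$ for $|j|\ge2B$. Any trigonometric polynomial $P$ of degree less than $B$ in each variable therefore satisfies
$$P(\theta)=\frac1{|\Gamma|}\sum_{\theta'\in\Gamma}P(\theta')\prod_{j=1}^MV(\theta_j-\theta'_j).$$
So $\|P\|_{L^1}\le3^M\|P\|_\Gamma$. Taking $P=A_{\mathbf q}z$ gives $\|A_{\mathbf q}z\|_\Gamma\ge1/\kappa$. ∎
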